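# Minimax rates for compressible learning problems by chaining random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabán and Reeve bound the error of agnostic learning by the distortion that a $k$-dimensional random projection causes, plus the complexity of a $k$-dimensional class. We show that this trade-off can be suboptimal by a power of the sample size $N$, even at the best $k$. We extend both of their upper bounds to chains of projections, assuming only a bounded loss. For parametric compressed classes this gives an explicit functional of the whole sequence of distortions, which a regularised learner attains without knowing the sequence. In linear classification we prove that this functional is the minimax excess risk, up to universal constants, for every distortion sequence, sample size and ambient dimension. For example, distortions of order $k^{-1/2}$ give the rate $(\log N/N)^{1/3}$ in place of $N^{-1/4}$. We also show that no choice of projection dimension lets ordinary compressive risk minimisation attain the minimax risk in general.

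**Keywords** Random projection · Generalisation · Chaining · Minimax rates

## 1 Introduction

A guarantee for learning from few examples in many dimensions has to rest on some simplicity of the problem. Kabán and Reeve (2024), henceforth KR, measure this simplicity by how well predictors can be imitated from a $k$-dimensional random projection of the input. If the imitation error is $\theta$, their main bounds (Theorems 2 and 4) give an excess risk of order $\theta+\sqrt{k/N}$ for linear classifiers. Their Theorem 6 shows that this is tight when $k\le N\le d$ and nothing is known beyond one pair $(k,\theta)$.

However, a problem has an imitation error $a_k$ at every dimension $k$, and structural conditions such as margins control all of these errors together. In this work we determine what the whole sequence implies. For linear classification the minimax excess risk is, up to universal constants,

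$$
\frac1{\sqrt N}\sum_{j\ge0:\,4^j\le N}2^j\min\left\{1,\ \min_{k\ge1}\left[a_k+\frac{k}{4^j}\log\Big(e+\frac{4^j}{k}\Big)\right]\right\}.
$$

This is at most a constant times $\min_k(a_k+\sqrt{k/N})$, and it can be much smaller. In the first three rows below, $d\ge N$.

| Hypothesis | KR trade-off at the best dimension | Minimax rate proved here |
|---|---|---|
| $a_k\le k^{-\alpha}$, $\alpha<1$ | $N^{-\alpha/(1+2\alpha)}$ | $(\log N/N)^{\alpha/(1+\alpha)}$ |
| $a_k\le k^{-1}$ | $N^{-1/3}$ | $(\log N)^{3/2}/\sqrt N$ |
| $a_k\le k^{-\alpha}$, $\alpha>1$ | $N^{-\alpha/(1+2\alpha)}$ | $N^{-1/2}$ |
| $a_k\le\theta$ for one $k\le N$ | $\sqrt{k/N}+\min\{\theta,\sqrt{d/N}\}$ | $\sqrt{k/N}+\min\{\theta,\sqrt{\theta d\log(e/\theta)/N}\}$ |

The earlier bounds of Kabán (2019) and Kabán and Durrant (2020) also use one projection dimension at a time. So does the ensemble bound of Reeve and Kabán (2021), which obtains faster rates from conditions on the label noise. We impose no such conditions. Differences between predictors and their compressions have been analysed by Suzuki et al. (2020), Turner and Kabán (2022), and Larsen and Schalburg (2025). We control such differences at all scales together.

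The method is chaining (Dudley, 1967), of which randomised versions appear in Audibert and Bousquet (2007) and Clerico et al. (2022). The closest precedent for our learner is the level-by-level wavelet penalty of Tsybakov and van de Geer (2005), designed for boundary fragments under a regular input density. The exponents in the table are familiar from classes of sets with bracketing entropy $\epsilon^{-1/\alpha}$ (Mammen & Tsybakov, 1999; Han, 2021). Our learner has no such class available, since only the target is assumed compressible, on average over projections and under an unknown distribution.

The rest of this section fixes notation and shows why a new learner is needed. Section 2 contains the upper bounds and the matching lower bound; the main results are Theorems 6 and 7. Section 3 applies them to margin distributions.

### 1.1 Problem setting

#### 1.1.1 The original problem

We observe $N\ge4$ independent examples $Z_i=(X_i,Y_i)$ from a distribution $\mathbb P$ on $\mathbb R^d\times\mathcal Y$. The loss $\ell$ is bounded, and we scale it to $[0,1]$. A predictor $h$ is represented by its loss function $g(x,y)=\ell(h(x),y)$, and $g^*$ is a best element of the loss class $\mathcal G_d$.

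We write $E$ and $\hat E$ for population and sample means. The symbol $\mathbb E$ denotes expectation over samples, projections or independent uniform signs $\sigma_i$. With $\hat E[\sigma g]=N^{-1}\sum_i\sigma_ig(Z_i)$, the Rademacher complexity is $\mathcal R_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\hat E[\sigma g]$.

The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. As usual, we take suprema to be measurable and empirical minima to be attained. An optimisation error would simply be added to the bounds.

#### 1.1.2 The compressed problems

Let $R_k$ consist of the first $k$ rows of a $d\times d$ standard Gaussian matrix, divided by $\sqrt k$. The matrix is independent of the sample. For $1\le k\le d$, the compressed class $\mathcal G_{R_k}$ is a given class of functions $(x,y)\mapsto\ell(h(R_kx),y)$. We also set $\mathcal G_{R_0}=\{0\}$.

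Following KR, the *compressive distortion* of a function and the *compressive complexity* of a class are

$$
D_{R_k}(g)=\inf_{f\in\mathcal G_{R_k}}E|f-g|,\qquad D_k(g)=\mathbb E_RD_{R_k}(g),
$$

$$
\mathcal C_{k,N}(\mathcal G)=\mathbb E_{Z}\sup_{g\in\mathcal G}\mathbb E_R\inf_{f\in\mathcal G_{R_k}}\hat E|f-g| .
$$

In *linear classification*, $\mathcal Y=\{\pm1\}$ and $g(x,y)=\mathbf 1(yh^Tx\le0)$ with $h\in\mathbb R^d$. The class $\mathcal G_{R_k}$ corresponds to $h$ in the row space of $R_k$. In particular, both quantities vanish at $k=d$.

### 1.2 A motivating example

KR's compressive learner is empirical risk minimisation (ERM) over $\mathcal G_{R_k}$. One might hope to improve its guarantee by a finer analysis or a better choice of $k$. The following example limits both approaches, even when $k$ is chosen with knowledge of the true risks.

**Theorem 1** (No single dimension suffices). *For infinitely many $N$ there is a linear classification problem with the following properties.*

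1. *With probability at least $1/2$, simultaneously for all $1\le k\le d$, every ERM over $\mathcal G_{R_k}$ has excess risk at least $cN^{-1/3}$.*
2. *The learner of Theorem 6, using the same projections, has expected excess risk at most $C\sqrt{\log N/N}$.*

Appendix 1 contains the proof. The distribution has a rare part that needs many dimensions, and a common noisy part on which many dimensions overfit. A good learner should therefore use the extra dimensions to alter a coarse predictor on few points only.

## 2 Error bounds from chains of projections

### 2.1 Learning with chained ERM

**Definition 1** (Chains and link complexity). Fix classes $\mathcal F_0,\dots,\mathcal F_J$ of $[0,1]$-valued functions, prices $p_j:\mathcal F_j\to[0,\infty)$, and weights $\beta_1,\dots,\beta_J>0$ with sum $\bar\beta\le1/2$. A *chain* is a sequence $\mathbf f=(f_0,\dots,f_J)$ with $f_j\in\mathcal F_j$. *Chained ERM* minimises

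$$
\hat Q(\mathbf f)=\hat E f_J+4\sum_{j=1}^J\beta_j\hat E|f_j-f_{j-1}|+8\sum_{j=0}^Jp_j(f_j)\tag{1}
$$

and returns the last element $\hat g$ of a minimising chain. Let $Q$ be the same expression with $E$ in place of $\hat E$. The *complexity of link $j$* is

$$
\omega_j=\mathbb E_{Z,\sigma}\sup_{f\in\mathcal F_j,\,f'\in\mathcal F_{j-1}}\Big[\hat E[\sigma(f-f')]-\beta_j\hat E|f-f'|-p_j(f)-p_{j-1}(f')\Big]_+ .
$$

The link complexity is an offset Rademacher complexity. The symmetrisation below follows the approach of Liang et al. (2015) and Zhivotovskiy and Hanneke (2018).

**Lemma 2** (Oracle inequality). *With probability at least $1-\delta$,*

$$
E\hat g\le\inf_{\mathbf f}Q(\mathbf f)+2\mathcal R_N(\mathcal F_0)+4\sum_{j=1}^J\omega_j+2(1+4\bar\beta)\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

*The same bound holds in expectation without the last term.*

*Proof.* Fix a link $j$. Write $u=f-f'$, $p=p_j(f)+p_{j-1}(f')$ and $\beta=\beta_j$, and define

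$$
U_j=\sup_{f,f'}\big[(E-\hat E)u-\beta(E+\hat E)|u|-2p\big]_+ .
$$

Define $U_j'$ in the same way, with $(E-\hat E)|u|$ as the first term.

By Jensen's inequality, replacing $E$ by the mean over an independent second sample can only increase $\mathbb EU_j$. The offset is then invariant under exchanging corresponding points of the two samples. Introducing random signs and splitting the supremum gives $\mathbb EU_j\le2\omega_j$.

The same argument applies to $U_j'$. The contraction inequality of Appendix 4 replaces $\sigma_i|u(Z_i)|$ by $\sigma_iu(Z_i)$, where the positive part is handled by adjoining $(u,p)=(0,0)$. Hence $\mathbb EU_j'\le2\omega_j$.

For every pair we have $(1-\beta)E|u|\le(1+\beta)\hat E|u|+2p+U_j'$. Since $\beta\le1/2$, this gives $\beta E|u|\le3\beta\hat E|u|+2p+U'_j$. Therefore

$$
(E-\hat E)u\le4\beta\hat E|u|+4p+U_j+U_j'.
$$

Summing along a chain shows that $\Psi=\sup_{\mathbf f}\{Ef_J-\hat Q(\mathbf f)\}$ satisfies

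$$
\mathbb E\Psi\le2\mathcal R_N(\mathcal F_0)+4\sum_j\omega_j .
$$

Now $E\hat g\le\min\hat Q+\Psi$ and $\mathbb E\min\hat Q\le\inf Q$, which proves the bound in expectation. Changing one example changes $\min\hat Q+\Psi$ by at most $2(1+4\bar\beta)/N$. McDiarmid's inequality completes the proof. □

**Theorem 3** (Generalisation of chained ERM). *Fix the projections and dimensions $k_0,\dots,k_J$ with $k_J\ge1$. Take $\mathcal F_j=\mathcal G_{R_{k_j}}$ and zero prices, and put $\theta_j=D_{R_{k_j}}(g^*)$. With probability at least $1-\delta$,*

$$
E\hat g\le Eg^*+\theta_J+2\mathcal R_N(\mathcal G_{R_{k_0}})+4\sum_{j=1}^J\big[\omega_j+\beta_j(\theta_j+\theta_{j-1})\big]+2(1+4\bar\beta)\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

*Proof.* In Lemma 2, choose $f_j$ with $E|f_j-g^*|$ arbitrarily close to $\theta_j$, and use the triangle inequality. □

For $J=0$ the learner is compressive ERM. We then recover the inequality behind KR's Theorem 2 (their Eqs. (4)–(5)), with expected in place of empirical Rademacher complexity. For $J>0$, the full distortion is paid only at the last dimension, and the full complexity only at the first.

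### 2.2 Uniform bounds in the dataspace

The same chains can serve as an analytic device when the data are not compressed.

**Theorem 4** (Chained decomposition of Rademacher complexity). *Let $\mathcal G$ be any class of $[0,1]$-valued functions. Fix dimensions $k_0,\dots,k_J\ge0$, and take $\mathcal F_j=\mathcal G_{R_{k_j}}$ with zero prices. Writing $\mathcal C_j=\mathcal C_{k_j,N}(\mathcal G)$, we have*

$$
\mathcal R_N(\mathcal G)\le\mathcal C_J+\mathbb E_R\mathcal R_N(\mathcal G_{R_{k_0}})+\sum_{j=1}^J\big[\mathbb E_R\omega_j+\beta_j(\mathcal C_j+\mathcal C_{j-1})\big].
$$

*Proof.* Fix the sample, the signs, the projections and $g\in\mathcal G$. Let $W_j$ be the supremum inside the definition of $\omega_j$. For every chain,

$$
\hat E[\sigma g]\le\hat E|g-f_J|+\sup_{f\in\mathcal F_0}\hat E[\sigma f]+\sum_{j=1}^J\Big[W_j+\beta_j\big(\hat E|f_j-g|+\hat E|f_{j-1}-g|\big)\Big].
$$

Take the infimum over each $f_j$, then the expectation over the projections, then the supremum over $g$. Finally average over the sample and the signs. □

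The case $J=0$ is KR's Eq. (9), on which their Theorem 4 rests.

### 2.3 An explicit rate and an adaptive regulariser

So far we have used only boundedness of the loss. To evaluate the links we add a parametric condition on the compressed classes. It places no restriction on $\mathcal G_d$ or $\mathbb P$.

**Assumption A.** There are known numbers $v_k\ge k$ such that each $\mathcal G_{R_k}$ has an $\epsilon$-cover of size at most $(e/\epsilon)^{v_k}$, in every empirical $L_1$ metric and for every $\epsilon\in(0,1]$. We set $v_0=0$.

By Haussler's bound (Appendix 4), pseudo-dimension at most $m\ge1$ gives the covering exponent $4m$. In linear classification we therefore take $v_k=4k$.

Let $\phi(x)=x\log(e+1/x)$, with $\phi(0)=0$. This function is increasing and satisfies $\phi(x)\ge x$. It is subadditive because $\phi(x)/x$ decreases. From now on,

$$
J=\lfloor\log_4N\rfloor,\qquad\lambda_j=2^j/\sqrt N\quad(0\le j\le J),
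$$

so that $1/2<\lambda_J\le1$ and $\sum_j\lambda_j\le2$.

**Definition 2** (Chained rate of a profile). A *profile* is a vector $a=(a_1,\dots,a_d)\in[0,1]^d$, extended by $a_0=1$. Define

$$
\rho_n(a)=\min_{0\le k\le d}\{a_k+\phi(v_k/n)\},\qquad\Gamma_N(a)=\sum_{j=0}^J\lambda_j\rho_{4^j}(a).
$$

We write $D(g)$ and $\mathcal C(\mathcal G)$ for the profiles $(D_k(g))_{k\ge1}$ and $(\mathcal C_{k,N}(\mathcal G))_{k\ge1}$.

**Property 2.1.**

1. *$\Gamma_N$ is nondecreasing and concave in $a$, and $\Gamma_N(a)\ge N^{-1/2}$.*
2. *For every $k\ge1$, $\Gamma_N(a)\le2a_k+C\sqrt{v_k/N}$.*
3. *For all $k,K\ge1$ and $\theta\in(0,1]$ with $a_k\le\theta$,*
$$
\Gamma_N(a)\le2a_K+C\sqrt{v_k/N}+C\min\Big\{\theta,\sqrt{\theta v_K\log(e/\theta)/N}\Big\}.
$$
4. *Let $v_k=4k$, $a_k=k^{-\alpha}$ for $k<d$, and $a_d=0$. Then $\Gamma_N(a)\le C_\alpha r_N(\alpha)$, and also $\Gamma_N(a)\ge c_\alpha r_N(\alpha)$ if $d\ge N$. Here*
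$$
r_N(\alpha)=\begin{cases}(\log N/N)^{\alpha/(1+\alpha)},&0<\alpha<1,\\ (\log N)^{3/2}/\sqrt N,&\alpha=1,\\ 1/\sqrt N,&\alpha>1.\end{cases}
$$

*Proof.* Each $\rho_n$ is a minimum of nondecreasing affine functions of $a$. Also $\rho_1=1$, attained at $k=0$. This proves item 1.

For $\theta\in(0,1]$ and $v\ge1$ we claim that

$$
\sum_{j=0}^J\lambda_j\min\{\theta,\phi(v/4^j)\}\asymp\min\Big\{\theta,\sqrt{\theta v\log(e/\theta)/N}\Big\}.\tag{2}
$$

Put $n_*=v\log(e/\theta)/\theta$, so the right side is $\theta\min\{1,\sqrt{n_*/N}\}$. When $4^j\le n_*$ we have $\phi(v/4^j)\ge\phi(v/n_*)\ge\theta/2$, so these terms have a sum of the claimed order. Other terms exist only if $n_*<N$. For those, write $2^j=x\sqrt{n_*}$ with $x>1$. Then

$$
\lambda_j\phi(v/4^j)\le C\theta\sqrt{n_*/N}\,\frac{1+\log x}{x},
$$

and summing over the doubling values of $x$ proves (2).

Item 2 follows from (2) and $\rho_n\le a_k+\min\{1,\phi(v_k/n)\}$. Item 3 follows from (2) and

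$$
\rho_n\le a_K+\min\{1,\phi(v_k/n)\}+\min\{\theta,\phi(v_K/n)\}.
$$

For item 4, the decreasing term $k^{-\alpha}$ and the increasing term $\phi(4k/n)$ both have order $(\log(en)/n)^{\alpha/(1+\alpha)}$ at $k=\lceil(n/\log(en))^{1/(1+\alpha)}\rceil$. If this exceeds $d$, use $k=d$ for the upper bound. If $d\ge N$, then $\phi(4d/n)>1$ for $n\le N$, so $k=d$ does not affect the lower bound. Summing over $n=4^j$ gives the three cases. □

The next lemma evaluates one link. It is an offset form of the relative deviation bound of Li et al. (2001), and we prove it in Appendix 2.

**Lemma 5.** *Fix a sample. Let $\mathcal U$ be a class of $[-1,1]$-valued functions whose empirical $L_1$ covering numbers are at most $(e/\epsilon)^v$ for $\epsilon\in(0,1]$, where $v\ge1$. Let $\lambda\in(0,1]$, $n=N\lambda^2$ and $t\ge0$. With probability at least $1-3e^{-t}$ over the signs,*

$$
\sup_{u\in\mathcal U}\Big\{\hat E[\sigma u]-\frac\lambda4\hat E|u|\Big\}\le C_0\lambda\Big(\phi(v/n)+\frac tn\Big),
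$$

*where $C_0$ is universal.*

We can now specify the learner. Draw $L$ independent copies $(R_k^{(l)})_k$, $l\le L$, of the projections. For $f$ in one of the classes $\mathcal G_{R_k^{(l)}}$, let $v(f)$ be the least $v_k$ among the classes containing it. Take $\mathcal F_0=\{0\}$. For $0<j<J$, let $\mathcal F_j$ be the union of all these classes, and let $\mathcal F_J$ be the union of those with $k\ge1$. *Adaptive chained ERM* minimises (1) with

$$
\beta_j=\lambda_j/4,\qquad p_j(f)=8C_0\lambda_j\,\phi\big(v(f)/4^j\big).\tag{3}
$$

It needs neither the distortions nor unlabelled data.

**Theorem 6** (Main upper bounds). *Suppose Assumption A holds, and let $\delta\in(0,1)$.*

*(a) For every class $\mathcal G$ of $[0,1]$-valued functions, $\mathcal R_N(\mathcal G)\le C\,\Gamma_N(\mathcal C(\mathcal G))$. Hence, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy*

$$
Eg\le\hat Eg+C\,\Gamma_N(\mathcal C(\mathcal G))+\sqrt{\frac{\log(1/\delta)}{2N}} .
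$$

*(b) With $L=1$, adaptive chained ERM satisfies $\mathbb E[E\hat g]\le Eg^*+C\,\Gamma_N(D(g^*))$. With $L=\lceil\log(2/\delta)\rceil$ it satisfies, with probability at least $1-\delta$,*

$$
E\hat g\le Eg^*+C\,\Gamma_N(D(g^*))+C\sqrt{\frac{\log(2/\delta)}N}.
$$

*Proof.* Consider the differences between two compressed classes of dimensions $k,k'$. Their covering numbers are at most

$$
(2e/\epsilon)^{v_k+v_{k'}}\le(e/\epsilon)^{v},\qquad v=2(v_k+v_{k'}).
$$

Thus Lemma 5 applies at link $j$ with $n=4^j$, unless $k=k'=0$, when the only difference is zero. We shall also use

$$
\lambda_j\phi(v_{k'}/4^j)\le2\lambda_{j-1}\phi(v_{k'}/4^{j-1}).\tag{4}
$$

(a) Let $a=\mathcal C(\mathcal G)$, and let $k_j$ attain $\rho_{4^j}(a)$, with $k_0=0$. Apply Theorem 4 with $\beta_j=\lambda_j/4$. Integrating the tail in Lemma 5, and using $1/n\le\phi(v/n)$, gives

$$
\omega_j\le C\lambda_j\big[\phi(v_{k_j}/4^j)+\phi(v_{k_{j-1}}/4^j)\big].
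$$

By (4), these sum to at most $C\Gamma_N(a)$. The distortion terms sum to at most $C\sum_j\lambda_ja_{k_j}\le C\Gamma_N(a)$, because $\lambda_J>1/2$ and $\lambda_j=2\lambda_{j-1}$. This bounds $\mathcal R_N(\mathcal G)$, and the standard Rademacher bound gives the uniform statement.

(b) Condition on the projections. We first show that the prices pay for the choice of dimensions.

At link $j$, apply Lemma 5 to each pair of classes with $t=v+s$, where $s\ge0$. Since $v_k\ge k$, the total failure probability is at most

$$
3e^{-s}L^2\Big(\sum_{k\ge0}e^{-2k}\Big)^2\le5L^2e^{-s}.
$$

Outside this event, every pair $f\in\mathcal F_j$, $f'\in\mathcal F_{j-1}$ satisfies

$$
\begin{aligned}
\hat E[\sigma(f-f')]-\beta_j\hat E|f-f'|&\le4C_0\lambda_j\big[\phi(v(f)/4^j)+\phi(v(f')/4^j)\big]+C_0\lambda_j4^{-j}s\\
&\le p_j(f)+p_{j-1}(f')+C_0\lambda_j4^{-j}s .
\end{aligned}
$$

The first line uses subadditivity and $x\le\phi(x)$, and the second uses (3) and (4). Integrating over $s$ gives $\omega_j\le C_0\lambda_j4^{-j}(1+\log(5L^2))$. Hence $\sum_j\omega_j\le C\log(eL)/\sqrt N$.

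Next take any $[0,1]$-valued $g$ and any $l\le L$. Put $a=a^{(l)}(g):=(D_{R_k^{(l)}}(g))_{k\ge1}$, and let $k_j$ attain $\rho_{4^j}(a)$, with $k_0=0$. If $k_J\ge1$, near-best approximations to $g$ in the classes $\mathcal G_{R^{(l)}_{k_j}}$ form a chain. Therefore

$$
\inf Q\le Eg+a_{k_J}+\sum_{j=1}^J\lambda_j(a_{k_j}+a_{k_{j-1}})+64C_0\sum_{j=0}^J\lambda_j\phi(v_{k_j}/4^j)\le Eg+C\Gamma_N(a).
$$

If $k_J=0$, then $\Gamma_N(a)>1/2$ and $E\hat g\le2\Gamma_N(a)$ trivially. Lemma 2 now yields, with probability at least $1-\delta/2$ over the sample,

$$
E\hat g\le\inf_{g,\,l}\big\{Eg+C\Gamma_N(a^{(l)}(g))\big\}+C\,\frac{\log(eL)+\sqrt{\log(2/\delta)}}{\sqrt N}.\tag{5}
$$

The same holds in expectation without the term involving $\delta$.

By concavity, $\mathbb E_R\Gamma_N(a^{(l)}(g^*))\le\Gamma_N(D(g^*))$. Together with $\Gamma_N\ge N^{-1/2}$, this proves the statement for $L=1$.

For the other statement, Markov's inequality and independence give $\min_l\Gamma_N(a^{(l)}(g^*))\le e\,\Gamma_N(D(g^*))$, except with probability $e^{-L}\le\delta/2$. Substitute this into (5), and use $\log(eL)\le C\sqrt{\log(2/\delta)}$. □

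*Comments.* The function $g$ in (5) may depend on the projections. Taking $g\in\mathcal G_{R_k^{(l)}}$ shows that the learner also competes with the best risk in each compressed class, at cost $C\sqrt{v_k/N}$ plus the confidence term. Thus it retains the benefit of an approximation error that is smaller than the distortion.

If only the first $K$ rows of each projection are available, the proof applies with the minimum in $\rho_n$ restricted to $k\le K$. Nothing is lost by taking $K=\min\{N,d\}$.

### 2.4 Optimality for every profile

We now show that $\Gamma_N$ cannot be improved, including its logarithmic factor and its summation over scales. The lower bound applies to randomised and improper learners that see the uncompressed data and know the profile.

**Theorem 7** (Lower bound). *Consider linear classification, with $v_k=4k$. Let $d\ge1$, $N\ge4$, and let $a$ be any profile with $a_d=0$. There is a finite class $\tilde{\mathcal G}\subseteq\mathcal G_d$ with the following property. For every learner there is a distribution whose Bayes classifier $g^*$ belongs to $\tilde{\mathcal G}$, such that*

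$$
D_k(g^*)\le a_k\quad\text{and}\quad\mathcal C_{k,N}(\tilde{\mathcal G})\le a_k\qquad(1\le k\le d),
$$

*and the learner's expected excess risk is at least $c\,\Gamma_N(a)$.*

Appendix 3 contains the proof. Since ERM over $\tilde{\mathcal G}$ has expected excess risk at most $2\mathcal R_N(\tilde{\mathcal G})$, both parts of Theorem 6 are sharp.

**Corollary 8** (Minimax rates). *In linear classification, let $a_d=0$. The minimax expected excess risk over distributions with $D_k(g^*)\le a_k$ for all $k$ is $\asymp\Gamma_N(a)$. In particular, under the single constraint $D_k(g^*)\le\theta$, with $1\le k\le d$ and $\theta\in(0,1]$, it is*

$$
\asymp\ \min\Big\{1,\sqrt{k/N}\Big\}+\min\Big\{\theta,\sqrt{\theta d\log(e/\theta)/N}\Big\}.\tag{6}
$$

*Proof.* The first claim combines Theorems 6 and 7. For the second, the classes are nested, so the constraint corresponds to the profile equal to $1$ below $k$, to $\theta$ from $k$ to $d-1$, and to $0$ at $d$. Its $\rho_n$ lies between the maximum and the sum of $\min\{1,\phi(4k/n)\}$ and $\min\{\theta,\phi(4d/n)\}$. Apply (2). □

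For $k\le N\le d$, formula (6) reduces to the rate in KR's Theorem 6. It also settles the remaining parameter ranges for their class of D-compressible distributions.

## 3 The margin distribution as a benign trait

Under Assumption A, any bound on the distortions can be substituted into Theorem 6. For norm-bounded linear predictors with a Lipschitz loss, contraction already gives the rate $N^{-1/2}$. We therefore consider the 0–1 loss, where that argument is unavailable.

**Proposition 9.** *In linear classification, suppose $X\ne0$ almost surely and a best classifier $h^*\neq0$ satisfies*

$$
\mathbb P\big(|\cos\measuredangle(h^*,X)|\le\gamma\big)\le B\gamma^{2\alpha}\qquad\text{for all }\gamma>0.\tag{7}
$$

*Then adaptive chained ERM with $L=1$ has expected excess risk at most $C_{\alpha,B}\,r_N(\alpha)$, in every dimension and under arbitrary label noise. If $B\ge2^\alpha$ and $d>N$, every learner has worst-case expected excess risk at least $c_\alpha N^{-\min\{\alpha/(1+\alpha),\,1/2\}}$ under (7).*

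*Proof.* KR's Proposition 7 states that $D_k(g^*)\le E\exp(-k\cos^2\measuredangle(h^*,X)/8)$. Hence

$$
D_k(g^*)\le\int_0^\infty e^{-t}\,\mathbb P\big(\cos^2\measuredangle(h^*,X)\le8t/k\big)\,dt\le C_{\alpha,B}\,k^{-\alpha}.
$$

Theorem 6 and Property 2.1 give the upper bound.

For the lower bound, let $q=\lceil N^{1/(1+\alpha)}\rceil$ and take orthonormal vectors $e_0,\dots,e_q$. Give each of $e_1,\dots,e_q$ mass $q^{-1-\alpha}/2$, and put the rest at $e_0$. Label by $h^*=e_0+q^{-1/2}\sum_is_ie_i$, with uniform random signs $s_i$. The normalised margins are $1/\sqrt2$ and $1/\sqrt{2q}$, so (7) holds.

Each $e_i$ with $i\ge1$ is absent from the sample with probability at least $1/2$, and is then misclassified with probability at least $1/2$. The expected excess risk is thus at least $q^{-\alpha}/8$. The two-point construction at the end of Appendix 3 also satisfies (7), and gives $c/\sqrt N$. □

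For comparison, the KR trade-off gives $N^{-\alpha/(1+2\alpha)}$ under (7). Larsen and Schalburg (2025) proved the optimal uniform bound in terms of the loss at a single margin $\gamma$. When $Eg^*$ is bounded away from zero, combining that bound with (7) gives order $\min_\gamma\{\gamma^{2\alpha}+1/(\gamma\sqrt N)\}$, which is again $N^{-\alpha/(1+2\alpha)}$. Proposition 9 improves this exponent for every $\alpha>0$. If the normalised margin has a bounded density, then $\alpha=1/2$ and the rate improves from $N^{-1/4}$ to $(\log N/N)^{1/3}$.

## 4 Conclusions

The statistical difficulty of a compressible problem depends on its distortions at all dimensions. Chaining turns these into an explicit rate. For linear classification this rate is minimax for every profile, and it is attained by penalising disagreement between successive compressed predictors.

Theorems 3 and 4 hold for all bounded losses. The explicit rate needs Assumption A, which excludes KR's nearest neighbour and general Lipschitz examples. We have not optimised constants, and we make no claim that (1) can be minimised efficiently. Determining the rate for every profile under low-noise conditions is a natural next question.

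## Appendix 1 Proof of Theorem 1

Let $m$ be a large multiple of $100$, and put

$$
N=m^3,\quad d=2m+1,\quad\epsilon=1/3200,\quad\theta=\epsilon/m,\quad k_*=m/100 .
$$

The support consists of $x_i=e_0+\eta e_i$ for $1\le i\le2m$, where $e_0,\dots,e_{2m}$ are orthonormal. The *heavy* points $i\le m$ have mass $(1-\theta)/m$ each and conditional label mean $-\theta$. The *light* points $i>m$ have mass $\theta/m$ each and deterministic labels $s_i$, chosen below. The points are linearly independent, so the Bayes classifier is linear.

**The chained learner.** As $\eta\to0$, the probability that the row space of $R_1$ contains a classifier negative on every $x_i$ tends to one. Fix $\eta>0$ so that this probability is at least $1-\theta$. Then $D_1(g^*)\le2\theta$ for every $s$, and $D_d(g^*)=0$. Theorem 6 and Property 2.1(3), with $k=1$ and $K=d$, prove the second claim.

**Small dimensions.** For a classifier $h$, put $t_i=1$ if $h^Tx_i>0$ and $t_i=-1$ otherwise. By Sauer's lemma, the row space of $R_{k_*}$ gives at most $(100e)^{m/100}$ patterns on the light points. For uniform random $s$, a fixed pattern has fewer than $m/4$ disagreements with $s$ with probability at most $e^{-m/8}$.

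A union bound and averaging therefore provide a fixed $s$ with the following property. With probability at least $1-e^{-m/16}$ over the projections, every classifier of dimension $k\le k_*$ errs on at least $m/4$ light points. Its excess risk is then at least $\theta/4$.

**Large dimensions.** Let $T_i$ be the sum of the observed labels at the heavy point $x_i$. Almost surely, the row space of $R_{k_*}$ contains an $h_0$ that vanishes at no support point and has the sign of $T_i$ at $x_i$ for $i\le k_*$, with ties resolved arbitrarily. Choose it as a function of $R_{k_*}$ and $T_1,\dots,T_{k_*}$. With probability tending to one as $m\to\infty$:

1. the sample contains at most $2\epsilon m^2$ light examples;
2. $\sum_{i\le m}T_i\ge-2\epsilon m^2$;
3. $\sum_{k_*<i\le m}\operatorname{sign}(h_0^Tx_i)T_i\ge-2\epsilon m^2$;
4. $\sum_{i\le k_*}|T_i|\ge m^2/200$.

The first three follow from Chebyshev's inequality, since each variable has absolute mean at most $\epsilon m^2$ and variance at most $m^3$. For the third, condition on the inputs, the projections and $T_1,\dots,T_{k_*}$.

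For the fourth, the central limit theorem gives $T_i/m\Rightarrow\mathcal N(-\epsilon,1)$, so $\liminf\mathbb E|T_i|/m\ge\sqrt{2/\pi}>1/2$. By McDiarmid's inequality the sum fluctuates by only $O(m^{3/2})$.

Also $\mathbb ET_i^2\le2m^2$, so $\sum_{i\le m}T_i^2\le8m^3$ with probability at least $3/4$. For large $m$, all the events above hold together with probability at least $1/2$.

On these events, take any ERM of dimension $k\ge k_*$, with pattern $t$. It makes no more training errors than $h_0$. If there are $n_H$ heavy examples, it makes at least $(n_H-\sum_{i\le m}t_iT_i)/2$ errors on them. Items 1, 3 and 4 therefore give

$$
\sum_{i\le m}t_iT_i\ge m^2/200-6\epsilon m^2 .
$$

Let $I=\{i\le m:t_i=1\}$. Adding item 2 and using Cauchy–Schwarz,

$$
m^2/800\le\sum_{i\in I}T_i\le\sqrt{8|I|m^3}.
$$

Thus $|I|\ge cm$, and the excess risk is at least $|I|\theta(1-\theta)/m\ge c\theta$. Since $\theta=\epsilon N^{-1/3}$, the first claim follows. □

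## Appendix 2 Proof of Lemma 5

Put $\epsilon=\min\{1,v/n\}$ and $H=v\log(e/\epsilon)$. Then $\epsilon\le\phi(v/n)$ and $H/n\le2\phi(v/n)$. Let $\pi$ map $\mathcal U$ to an $\epsilon$-cover of size at most $e^H$, whose elements we clip to $[-1,1]$.

Each element $u'$ of the cover satisfies $u'^2\le|u'|$. Hence

$$
\mathbb E_\sigma\exp\Big(\frac{\lambda N}2\Big\{\hat E[\sigma u']-\frac\lambda4\hat E|u'|\Big\}\Big)\le1 .
$$

With probability at least $1-e^{-t}$, the expression in braces is therefore at most $2\lambda(H+t)/n$ throughout the cover.

The remainders $u-\pi u$, together with $0$, have empirical $L_2$ norm at most $\sqrt{2\epsilon}$. For $r\le\sqrt{2\epsilon}$, approximate $u$ to within $r^2/2$ in $L_1$ and enumerate $\pi u$. This gives an $L_2$ cover of the remainders at scale $r$, of size at most $(2e/r^2)^{3v}$. By Dudley's inequality, with probability at least $1-2e^{-t}$,

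$$
\sup_u\hat E[\sigma(u-\pi u)]\le C\sqrt{\frac{\epsilon(H+t)}N}\le C\lambda\Big(\epsilon+\frac{H+t}n\Big).
$$

Finally, $\hat E|\pi u|\le\hat E|u|+\epsilon$, so replacing $\pi u$ by $u$ in the offset costs at most $\lambda\epsilon/4$. Adding the three contributions proves the lemma. □

## Appendix 3 Proof of the lower bound, Theorem 7

### Outline

At accuracy level $4^{-i}$ we place several polygons in orthogonal planes, and the target selects one vertex of each. The many possible selections produce the logarithm, as in the rich VC classes of Massart and Nédélec (2006). Successive levels are shrunk towards a common point. A projection can then reproduce the coarse levels exactly while predicting a constant on the finer ones. This lets all levels coexist within the prescribed profile, so their contributions to the risk add.

### Choosing the numbers of polygons

For $i\ge1$ let $\kappa_i=\min\{k\ge1:a_k\le4^{-i}\}$. This sequence is nondecreasing and at most $d$. With $b_0=0$, put

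$$
b_i=\Big\lfloor\frac{\kappa_i-1}2\Big\rfloor,\qquad s_i=\min\Big\{b_i-b_{i-1},\Big\lfloor\frac{N4^{-i}}{8i}\Big\rfloor\Big\},\qquad S=\sum_{i\ge1}\sqrt{\frac{i4^{-i}s_i}N}.
$$

Only finitely many $s_i$ are nonzero. We first show that

$$
\Gamma_N(a)\le C\big(S+N^{-1/2}\big).\tag{8}
$$

Every $\rho\in[0,1]$ satisfies $\rho\le8\sum_{i\ge1}4^{-i}\mathbf 1(\rho>2\cdot4^{-i})$. If $\rho_n(a)>2\cdot4^{-i}$, then $\phi(4\kappa_i/n)>4^{-i}$. Since $\phi(4^{-i}/(3i))\le4^{-i}$, this forces $n<12i4^i\kappa_i$. Summing the geometric weights $\lambda_j$ gives

$$
\Gamma_N(a)\le C\sum_{i\ge1}F_i(\kappa_i),\qquad F_i(x)=\min\Big\{4^{-i},\sqrt{i4^{-i}x/N}\Big\}.
$$

Each $F_i$ is nondecreasing and subadditive, and $F_{i+1}\le F_i/\sqrt2$. Using $\kappa_i\le2+2\sum_{l\le i}(b_l-b_{l-1})$ and exchanging sums,

$$
\sum_iF_i(\kappa_i)\le CN^{-1/2}+C\sum_lF_l(b_l-b_{l-1}).
$$

By the definition of $s_l$, we have $F_l(b_l-b_{l-1})\le\sqrt{8l4^{-l}(s_l+1)/N}$. This proves (8).

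### The marginal and the targets

Let $t_i=1+2\sum_{l\le i}s_l$, so that $t_0=1$ and $t_i\le\kappa_i\le d$ for $i\ge1$. Choose a unit vector $e_0$ and, for each level $i$, a collection of $s_i$ planes. All planes are orthogonal to each other and to $e_0$. Let $V_i$ be the span of $e_0$ and the planes of levels at most $i$, so $\dim V_i=t_i$.

In each plane of level $i$, inscribe a regular polygon with $M_i=2^{i+1}$ vertices in the unit circle. For each vertex $z$, give the point $e_0+\eta_iz$ mass $q_i=4^{-i}/(8s_i)$. The scales $\eta_1\ge\eta_2\ge\dots>0$ are chosen below. These masses sum to at most $\sum_i2^{i+1}4^{-i}/8=1/4$. The remaining mass goes to $e_0$.

A selection $\tau$ picks one vertex $z_P$ of each polygon $P$. Define

$$
h_\tau=-e_0+\sum_i\ \sum_{P\text{ of level }i}\frac{2z_P}{\eta_i\,(1+\cos(2\pi/M_i))}.
$$

This classifier is strictly positive at the selected points and strictly negative on the rest of the support. Let $\tilde{\mathcal G}$ be the class of the losses $g_\tau$ of all the $h_\tau$.

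### Verifying the profile

Choose the $\eta_i$ inductively. If $k\ge t_{i-1}$, then $R_k$ is almost surely injective on $V_{i-1}$. Its row space therefore contains a vector $w$ with $w^Tx=h_\tau^Tx$ for all $x\in V_{i-1}$. Take the one of least norm.

This vector does not depend on $\eta_i,\eta_{i+1},\dots$, and there are finitely many pairs $(k,\tau)$. We can thus choose $\eta_i$ so small that, for each pair,

$$
\Pr_R(\eta_i\|w\|\ge1)\le4^{-i}/3 .
$$

When $\eta_i\|w\|<1$, we have $w^T(e_0+\eta_lz)=-1+\eta_lw^Tz<0$ at every level $l\ge i$. The signs of $w$ and $h_\tau$ then differ only at the selected points of levels $l\ge i$.

Now fix $k$. If $k\ge t_i$ for all $i$, then $R_k$ is almost surely injective on the span of the support, so $D_k(g_\tau)=\mathcal C_{k,N}(\tilde{\mathcal G})=0$. Otherwise take $i$ with $t_{i-1}\le k<t_i$. Then $k<\kappa_i$, so $a_k>4^{-i}$. Whatever the labels are,

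$$
D_k(g_\tau)\le\frac{4^{-i}}3+\sum_{l\ge i}\frac{4^{-l}}8<a_k .
$$

For the compressive complexity, the selection may depend on the sample. Let $n_z$ be the number of examples at vertex $z$ of a polygon of level $l$. Jensen's inequality gives

$$
\mathbb E\max_zn_z\le\log\sum_z\mathbb Ee^{n_z}\le\log M_l+(e-1)Nq_l .
$$

Both $s_l\log M_l/N$ and $(e-1)s_lq_l$ are at most $4^{-l}/4$. Hence

$$
\mathcal C_{k,N}(\tilde{\mathcal G})\le\frac{4^{-i}}3+\sum_{l\ge i}\frac{4^{-l}}2=4^{-i}<a_k .
$$

### Bounding the risk from below

Set $Y=-1$ at $e_0$. At a point $x$ of level $i$, let $Y$ have mean $\Delta_i\operatorname{sign}(h_\tau^Tx)$, where

$$
\Delta_i=\tfrac12\sqrt{i4^is_i/N}\le\tfrac12 .
$$

Then $h_\tau$ is a Bayes classifier. For $\Delta\le1/2$, the Kullback–Leibler divergence between signs with means $\Delta$ and $-\Delta$ is $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$.

Draw $\tau$ uniformly. Fix a polygon of level $i$, and condition on the other selections. As a reference, take the sample law in which every vertex of this polygon has label mean $-\Delta_i$. Each of the $M_i$ possible sample laws has divergence at most $3Nq_i\Delta_i^2=3i/32$ from the reference. By Fano's inequality, every estimate of the selected vertex errs with probability at least

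$$
1-\frac{3i/32+\log2}{(i+1)\log2}\ge\frac13 .
$$

A predictor with the correct strict sign at every vertex of the polygon identifies the selection. Any other predictor incurs excess risk at least $q_i\Delta_i$ there. Summing over polygons, the expected excess risk averaged over $\tau$ is at least

$$
\frac13\sum_{i:\,s_i>0}s_iq_i\Delta_i=\frac S{48}.
$$

If $S\ge N^{-1/2}$, this and (8) prove the theorem.

Otherwise use a two-point construction. Take $X=e_0$, the two classifiers $\pm e_0$, and label means $\pm\Delta$ with $\Delta=1/(2\sqrt N)$. All distortions and compressive complexities with $k\ge1$ vanish. The two sample laws have divergence at most $3/4$, so by Pinsker's inequality their total variation distance is at most $\sqrt{3/8}$. Under one of them, the learner has expected excess risk at least $\Delta(1-\sqrt{3/8})/2\ge c/\sqrt N$. Again (8) completes the proof. □

## Appendix 4 Classical inequalities used

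**McDiarmid's inequality and the Rademacher bound** (Mohri et al., 2012). If changing one of $N$ independent arguments changes $W$ by at most $b/N$, then $W\le\mathbb EW+b\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. For a $[0,1]$-valued class, $W=\sup_g(E-\hat E)g$ has $b=1$ and $\mathbb EW\le2\mathcal R_N(\mathcal G)$.

**Contraction with an offset** (Meir & Zhang, 2003). Let $u_i(t)$ and $b(t)$ be real functions on an index set, and let $\psi$ be 1-Lipschitz. Then

$$
\mathbb E_\sigma\sup_t\Big\{b(t)+\sum_i\sigma_i\psi(u_i(t))\Big\}\le\mathbb E_\sigma\sup_t\Big\{b(t)+\sum_i\sigma_iu_i(t)\Big\}.
$$

**Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Suppose $\mathcal U$ contains $0$, and has radius at most $r_0$ and covering numbers $\mathcal N(r)$ in the empirical $L_2$ norm. With probability at least $1-2e^{-t}$,

$$
\sup_{u\in\mathcal U}\hat E[\sigma u]\le\frac C{\sqrt N}\Big(\int_0^{r_0}\sqrt{\log\mathcal N(r)}\,dr+r_0\sqrt t\Big).
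$$

**Haussler's bound** (Haussler, 1995). A $[0,1]$-valued class of pseudo-dimension $m$ has $L_1$ covering numbers at most $e(m+1)(2e/\epsilon)^m$, under every probability measure.

**Fano's inequality.** Suppose $M\ge2$ laws each have divergence at most $I$ from a common reference law. Under the uniform prior, every estimate of the index errs with probability at least $1-(I+\log2)/\log M$.

## References

Audibert, J.-Y., & Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research, 8*.

Clerico, E., Shidani, A., Deligiannidis, G., & Doucet, A. (2022). Chained generalisation bounds. arXiv:2203.00977.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis, 1*.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics, 49*.

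Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A, 69*.

Kabán, A. (2019). Dimension-free error bounds from random projections. In *AAAI*.

Kabán, A., & Durrant, R. J. (2020). Structure from randomness in halfspace learning with the zero-one loss. *Journal of Artificial Intelligence Research, 69*.

Kabán, A., & Reeve, H. (2024). Structure discovery in PAC-learning by random projections. *Machine Learning*. doi:10.1007/s10994-024-06531-0.

Larsen, K. G., & Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

Li, Y., Long, P. M., & Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences, 62*.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *COLT*.

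Mammen, E., & Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics, 27*.

Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics, 34*.

Meir, R., & Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research, 4*.

Mohri, M., Rostamizadeh, A., & Talwalkar, A. (2012). *Foundations of machine learning*. MIT Press.

Reeve, H. W. J., & Kabán, A. (2021). Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.

Suzuki, T., Abe, H., & Nishimura, T. (2020). Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network. In *ICLR*.

Tsybakov, A. B., & van de Geer, S. A. (2005). Square root penalty: Adaptation to the margin in classification and in edge estimation. *Annals of Statistics, 33*.

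Turner, A. J., & Kabán, A. (2022). Approximability and generalisation. arXiv:2203.07989.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Zhivotovskiy, N., & Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science, 742*.
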